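# Critical curvature and rigidity at the usable boundary of visibility-based surveillance-evasion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evader in the plane tries to hide from a pursuer behind an obstacle as soon as possible. For homogeneous and isotropic dynamics, Esteve-Yagüe and Tsai proved a dichotomy at the edge of the usable part of the target: the boundary profile of the value is continuous if the line of sight touches a smooth, positively curved arc, and it jumps if the line touches a corner. We determine how far this extends among dynamics whose velocity sets have smooth, positive support functions. There is an explicit critical radius, of either sign. The value is continuous if the radius of curvature of the obstacle is larger, and jumps across a semi-permeable barrier if it is smaller. Under uniform bounds on the dynamics, each half of the dichotomy (continuity for all discs, or jumps for all squares) holds if and only if the two velocity sets are constant and negatively homothetic. At the critical radius itself, the sign of a third-order invariant decides at all regular points where the invariant is non-zero. As a consequence, the open-loop representation formula for the value can fail under an arbitrarily weak uniform current.

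## 1 Introduction

We consider a pursuer who wants to keep an evader in sight for as long as possible, in the presence of an obstacle that blocks both motion and vision. The value of this game is the time to occlusion under optimal play. It is usually discontinuous. The location of its jumps matters both for the synthesis of strategies and for the numerical solution of the Hamilton–Jacobi–Isaacs equation (see [10] for computations).

Let $\Omega\subset\mathbb R^2$ be a bounded open set with Lipschitz boundary, and let $\mathcal D=\mathbb R^2\setminus\Omega$. The target set and the game domain are
$$
\mathcal T=\{(E,P)\in\mathcal D^2:\ [E,P]\cap\Omega\neq\emptyset\},\qquad \mathcal G=\mathcal D^2\setminus\overline{\mathcal T}.
$$
The players move in $\mathcal D$ according to $\dot E=f(E,a)$ and $\dot P=g(P,b)$. The game ends when $X=(E,P)$ reaches $\partial\mathcal T$, the boundary relative to $\mathcal D^2$. We write $V$ for the lower value, and call
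$$
V^\partial(Y)=\liminf_{\mathcal G\ni X\to Y}V(X),\qquad Y\in\partial\mathcal T,
$$
its *boundary profile*. The profile is zero on the usable part of $\partial\mathcal T$, where the evader can force an immediate end. It is positive where the pursuer can push the state away from $\mathcal T$.

Esteve-Yagüe and Tsai [5] studied the interface between these two parts for the dynamics
$$
\dot E=\gamma_e a,\qquad \dot P=\gamma_p b,\qquad |a|,|b|\le1. \tag{1.1}
$$
They proved that the profile grows linearly from zero when the line of sight touches a smooth, positively curved arc. When it touches a corner, the profile jumps and a semi-permeable barrier starts at the interface. Both proofs rest on a representation formula: for small times, $V$ is the first time at which the evader can reach a point hidden from the whole reachable set of the pursuer.

Earlier geometric results also concern (1.1). Bhattacharya, Başar and Hovakimyan [2] showed that, for a disc, Isaacs' candidate barrier lies outside the game domain. Tracking around a corner is analysed in [3, 13]. In [13], the need to keep visibility at intermediate times already appears as an active constraint. Barriers issuing from the edge of the usable part go back to Isaacs [7], and have been computed in many specific surveillance games, for instance [9, 11].

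The game is formulated in [5] for general $f$ and $g$, so one may ask for which dynamics the dichotomy between smooth obstacles and corners survives. We show that it almost never does. For a first example, add a uniform current to (1.1):
$$
\dot E=\gamma_e a+\mathbf w,\qquad \dot P=\gamma_p b+\mathbf w,\qquad 0<|\mathbf w|<\min\{\gamma_e,\gamma_p\}. \tag{1.2}
$$
However weak the current is, every disc has interface points with a jump, and every square has interface points without one.

Our tools have classical origins. The second-order quantity behind the critical radius is the one that tells whether Isaacs' candidate barrier enters the game domain [7, 2]. Sampled feedback and comparison with fixed-horizon problems are standard in the theory of Krasovskii and Subbotin [8]. Higher-order conditions for Hölder continuity of the minimum time are well developed for one player [1]. To our knowledge, the formula for the critical radius, the rigidity theorem and the third-order criterion below are new.

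Section 2 states the results, and Section 3 collects the local geometry and two verification lemmas. Section 4 treats non-critical obstacles, Section 5 proves rigidity, and Section 6 treats the critical radius. Section 7 lists what remains open. The computations for (1.2) are in Appendix A.

## 2 Main contributions

Let $A(x)=f(x,\mathcal A)$ and $B(x)=g(x,\mathcal B)$ be the velocity sets, and put
$$
\alpha(x,p)=\max_{v\in A(x)}(-v\cdot p),\qquad \beta(x,p)=\max_{v\in B(x)}v\cdot p .
$$
The Hamiltonian of the game is $H(X,\rho)=\alpha(E,\rho_E)-\beta(P,\rho_P)$.

**Assumption 1 (Dynamics).** The control sets $\mathcal A,\mathcal B$ are compact. The maps $f,g$ are continuous, and Lipschitz in $x\in\mathbb R^2$ uniformly in the control. The sets $A(x),B(x)$ are convex, and $\alpha,\beta$ are positive and $C^\infty$ on $\mathbb R^2\times(\mathbb R^2\setminus\{0\})$.

**Assumption 2 (Contact).** The position $X_0=(E_0,P_0)$ satisfies $[E_0,P_0]\cap\overline\Omega=\{\mathbf x^*\}$ with $\mathbf x^*\ne E_0,P_0$. The intersection $\Omega_0$ of $\Omega$ with a small disc centred at $\mathbf x^*$ is convex, and one of the following holds:

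- $\partial\Omega$ is $C^\infty$ with positive curvature near $\mathbf x^*$. We then let $R$ be its radius of curvature at $\mathbf x^*$.
- $\Omega_0$ is a sector with vertex $\mathbf x^*$. We then set $R=0$.

For $X$ near $X_0$, let $L=|E-P|$ and $\mathbf e=(E-P)/L$. Let $\mathbf n$ be the unit normal to $\mathbf e$ that depends continuously on $X$ and points away from $\Omega_0$ at $X_0$. With $h$ the support function of $\Omega_0$, the signed clearance between the line of sight and the obstacle is
$$
\phi_0(X)=E\cdot\mathbf n-h(\mathbf n).
$$
If the evader decreases $\phi_0$ as fast as possible and the pursuer increases it as fast as possible, the state moves with velocity
$$
F(X)=\big(-\nabla_p\alpha(E,\mathbf n),\ \nabla_p\beta(P,\mathbf n)\big).
$$
We define $\phi_{j+1}=F\cdot\nabla\phi_j$. Then $\phi_1=-H(X,\nabla\phi_0)$, so boundary points with $\phi_1<0$ are usable and those with $\phi_1>0$ are not [5, Corollary 1].

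We call $X_0$ an *interface point* if it satisfies Assumption 2 and $\phi_1(X_0)=0$. It is *regular* if $\nabla\phi_0(X_0)$ and $\nabla\phi_1(X_0)$ are linearly independent. In that case, usable and non-usable points both accumulate at $X_0$. We say that $V$ is *continuous at* $X_0$ if $V(X)\to0$ as $X\to X_0$ in $\mathcal G$. We say that *the profile jumps at* $X_0$ if $\limsup_{\partial\mathcal T\ni Y\to X_0}V^\partial(Y)>0$. These two properties exclude each other.

For $E\ne P$ and a unit vector $\mathbf n\perp E-P$, we define the *critical radius*
$$
R^*=\frac{\alpha\beta}{\alpha+\beta}\left[2\tau\,\mathbf e\cdot\Big(\frac{\nabla_p\beta}{\beta}-\frac{\nabla_p\alpha}{\alpha}\Big)+\tau^2\Big(\frac{\nabla_x\alpha\cdot\nabla_p\alpha}{\alpha}+\frac{\nabla_x\beta\cdot\nabla_p\beta}{\beta}\Big)\right],\quad \tau=\frac{L}{\alpha+\beta}. \tag{2.1}
$$
Here $\alpha$ is evaluated at $(E,\mathbf n)$ and $\beta$ at $(P,\mathbf n)$. The number $R^*$ does not involve the obstacle, and it may be negative.

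**Theorem 1.** *Let Assumption 1 hold, and let $X_0$ be an interface point with $R\neq R^*$. Set $\Gamma=|R-R^*|/\tau^2$, evaluated at $X_0$. Then $X_0$ is regular, and the following holds for $X\in\mathcal G$ near $X_0$, where $o(1)$ refers to $X\to X_0$.*

*(i) If $R>R^*$, then $V$ is continuous at $X_0$, and*
$$
V=(1+o(1))\,\frac{\phi_1+\sqrt{\phi_1^2+2\Gamma\phi_0}}{\Gamma}. \tag{2.2}
$$

*(ii) If $R<R^*$, then the profile jumps at $X_0$. More precisely, there are $t_0>0$ and a smooth function $\psi=\phi_0-(1+o(1))\phi_1^2/(2\Gamma)$ such that*
$$
V\le(1+o(1))\frac{|\phi_1|}{\Gamma}\ \ \text{ on }\{\phi_1<0,\ \psi\le0\},\qquad V\ge t_0\ \ \text{ elsewhere}.
$$
*The hypersurface $\mathcal S=\{\phi_1<0,\ \psi=0\}\subset\mathcal G$ is a semi-permeable barrier, that is, $H(X,\nabla\psi)=0$ on it. It leaves $\partial\mathcal T$ tangentially along the interface, and $V$ is discontinuous at each of its points.*

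**Remark 1 (Boundary profile).** Let $d_E,d_P$ be the distances from the players to the contact point, and let $d^*=(\beta/d_P-\alpha/d_E)_+$. By (3.2) below, case (i) gives
$$
V^\partial=(1+o(1))\,\frac{2\tau^3\alpha\beta}{\alpha+\beta}\,\frac{d^*}{R-R^*}.
$$
For (1.1) we have $R^*=0$, and this is the slope found in [5, Corollary 3] under a lower bound on the curvature. In general the slope blows up as $R\downarrow R^*$. Corners are special for (1.1) because they happen to have exactly the critical radius.

The next result says that this coincidence is rigid. It needs a uniform version of Assumption 1:
$$
\begin{gathered}\text{on }\mathbb R^2\times\{|p|=1\},\text{ the functions }\alpha,\ \beta,\ 1/\alpha,\ 1/\beta\\ \text{and the first and second derivatives of }\alpha,\beta\text{ are bounded.}\end{gathered} \tag{2.3}
$$

**Theorem 2.** *For dynamics satisfying Assumption 1 and (2.3), the following are equivalent.*

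*(i) For every disc $\Omega$, the value is continuous at every regular interface point.*

*(ii) For every square $\Omega$, the profile jumps at every regular interface point.*

*(iii) There are a convex body $A$ and a constant $\gamma>0$ such that $A(x)=A$ and $B(x)=-\gamma A$ for all $x$.*

Within this class, then, the dichotomy of [5] extends from round velocity sets to negatively homothetic ones, and no further. Any smooth, non-trivial, compactly supported perturbation of the speeds in (1.1) destroys both of its halves.

Once $R-R^*$ changes sign along the interface, there are points with $R=R^*$. At such a point we set
$$
\Delta=-D^2_\rho H(X_0,\nabla\phi_0)[\nabla\phi_1,\nabla\phi_1],\qquad \Lambda=\min\Big\{\phi_3+\Delta,\ \phi_3+\frac\Delta4\Big\},
$$
with all functions evaluated at $X_0$.

**Theorem 3.** *Let Assumption 1 hold, and let $X_0$ be an interface point with $R=R^*$. There are $C,t_0>0$ such that the following holds for $X\in\mathcal G$ near $X_0$.*

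*(i) If $\Lambda<0$, then $V(X)\le C|X-X_0|^{1/3}$.*

*(ii) If $\Lambda>0$, then $V(X)\ge t_0$ whenever $\phi_1(X)\ge C|X-X_0|^2$. In particular, the profile jumps at $X_0$ if $X_0$ is regular.*

The term $\phi_3+\Delta$ tests whether the pursuer can see the evader at one prescribed time. The term $\phi_3+\Delta/4$ reflects the need to see the evader at all times, and its constant comes from an inequality of Hardy type. To state a consequence, define the open-loop time
$$
V_{\rm ol}(X)=\inf\big\{t:\ \exists E'\in\mathcal R_E(t)\ \ \forall P'\in\mathcal R_P(t),\ \ (E',P')\in\overline{\mathcal T}\big\},
$$
where $\mathcal R_E(t)$ and $\mathcal R_P(t)$ are the reachable sets at time $t$ (compare the static game of [12]). For (1.1), Propositions 2 and 3 of [5] identify $V$ with this time when it is small.

**Corollary 1.** *Fix $\gamma_e,\gamma_p>0$. For the dynamics (1.2),*
$$
R^*=\frac{2\,\mathbf w\cdot(E-P)}{\gamma_e+\gamma_p}.
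$$

*(i) For every $\mathbf w$ as in (1.2), every convex obstacle with $C^\infty$ boundary of positive curvature has interface points at which the profile jumps.*

*(ii) For every such $\mathbf w$, every vertex of a convex polygon is the contact point of interface points at which $V$ is continuous.*

*(iii) Let $\Omega$ be as in (i), but not a disc. Then there are arbitrarily small currents $\mathbf w$ for which some interface point $X_0$ satisfies*
$$
\lim_{\mathcal G\ni X\to X_0}V(X)=0\qquad\text{and}\qquad\limsup_{\mathcal G\ni X\to X_0}V_{\rm ol}(X)>0 .
$$

## 3 Preliminaries

### 3.1 Game set-up and the boundary of the target set

A measurable control is admissible if it keeps its player in $\mathcal D$. As in [5], we use the lower value in the sense of Elliott and Kalton [4]. Thus $V(X)$ is the infimum, over non-anticipating strategies of the evader, of the supremum, over admissible controls of the pursuer, of the hitting time of $\partial\mathcal T$. Since $\alpha,\beta>0$, each player can stand still. It is therefore enough to define controls on a finite time interval.

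Let $X_0$ satisfy Assumption 2. Throughout, $U$ is a small closed ball centred at $X_0$, on which both players are outside $\overline\Omega$. Given $U$, we take $t_0>0$ so small that trajectories starting in the concentric ball of half the radius stay in the interior of $U$ up to time $t_0$. We shrink $U$ and $t_0$ when needed.

The function $h$ is smooth near $\mathbf n(X_0)$, and $z=\nabla h(\mathbf n)$ is the point of $\overline{\Omega_0}$ that maximises $x\cdot\mathbf n$. When $\mathbf n$ turns towards $\mathbf e$ at unit rate, $z$ moves in the direction $\mathbf e$ at a speed equal to the radius of curvature. This includes corners, where $z$ is constant. For $X\in U$, the segment $[E,P]$ can meet the obstacle only in $\Omega_0$, and it does so exactly when $\phi_0<0$.

Put $d_E=(E-z)\cdot\mathbf e$ and $d_P=(z-P)\cdot\mathbf e$. Differentiating $(E-P)\cdot\mathbf n=0$ gives
$$
\dot{\mathbf n}=-\frac{(\dot E-\dot P)\cdot\mathbf n}{L}\,\mathbf e \tag{3.1}
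$$
along any path. Since $\dot\phi_0=\dot E\cdot\mathbf n+(E-z)\cdot\dot{\mathbf n}$, we obtain
$$
\nabla\phi_0=\Big(\frac{d_P}{L}\mathbf n,\ \frac{d_E}{L}\mathbf n\Big),\qquad \phi_1=\frac{d_E\,\beta(P,\mathbf n)-d_P\,\alpha(E,\mathbf n)}{L}. \tag{3.2}
$$
In particular, $\mathcal G=\{\phi_0>0\}$ and $\partial\mathcal T=\{\phi_0=0\}$ in $U$. Both components of $\nabla\phi_0$ are non-zero. Hence $K:=-H$ is smooth near $(X_0,\nabla\phi_0(X_0))$, and
$$
K(X,\nabla\phi_0)=\phi_1,\qquad \nabla_\rho K(X,\nabla\phi_0)=F. \tag{3.3}
$$

**Lemma 1.** *At an interface point, $\phi_2(X_0)=(R^*-R)/\tau^2$. The point is regular if $R\ne R^*$, and also if $\alpha,\beta$ do not depend on $x$.*

*Proof.* By (3.2), $d_E=\tau\alpha$ and $d_P=\tau\beta$ at $X_0$. Write $\alpha'=\mathbf e\cdot\nabla_p\alpha$ and $\beta'=\mathbf e\cdot\nabla_p\beta$, and differentiate along $F$ at $X_0$. Euler's identity and (3.1) give
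$$
\dot E=-\alpha\mathbf n-\alpha'\mathbf e,\qquad \dot P=\beta\mathbf n+\beta'\mathbf e,\qquad \dot{\mathbf n}=\mathbf e/\tau,\qquad \dot z=R\,\mathbf e/\tau .
$$
The vectors $E-z$ and $z-P$ are orthogonal to $\dot{\mathbf e}$, so
$$
\dot d_E=-\alpha'-\frac R\tau,\quad \dot d_P=\frac R\tau-\beta',\quad \dot\alpha=\frac{\alpha'}\tau-\nabla_x\alpha\cdot\nabla_p\alpha,\quad \dot\beta=\frac{\beta'}\tau+\nabla_x\beta\cdot\nabla_p\beta .
$$
As $\phi_1(X_0)=0$, differentiating the formula for $\phi_1$ in (3.2) yields
$$
L\phi_2=-\frac{R(\alpha+\beta)}\tau+2(\alpha\beta'-\alpha'\beta)+\tau\big(\beta\,\nabla_x\alpha\cdot\nabla_p\alpha+\alpha\,\nabla_x\beta\cdot\nabla_p\beta\big).
$$
Dividing by $L=\tau(\alpha+\beta)$ proves the formula.

For regularity, we need a direction in which $\phi_0$ has zero derivative and $\phi_1$ does not. If $R\ne R^*$, take $F(X_0)$. If $\alpha,\beta$ do not depend on $x$, take $(\mathbf e,0)$, in which $\phi_1$ has derivative $\beta/L$. ∎

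### 3.2 Test functions and the value of the game

For a function $\Psi(t,X)$, we write
$$
\mathcal L\Psi=\partial_t\Psi+K(X,\nabla\Psi).
$$
In the next two lemmas, $\bar X\in\mathcal G$ and $T>0$ are such that all trajectories from $\bar X$ stay in the interior of $U$ up to time $T$. The hypotheses are imposed on $[0,T]\times U$.

**Lemma 2.** *(i) Let $\Psi$ be smooth with $\nabla_E\Psi\ne0$, and let $\omega$ be continuous on $[0,T]$. Suppose that $\mathcal L\Psi\le\omega(t)$ and $\Psi(T,\cdot)>0$ on $\{\phi_0>0\}$. If $\Psi(0,\bar X)+\int_0^T\omega\le0$, then $V(\bar X)\le T$.*

*(ii) Let $\Psi$ be $C^1$ and let $\delta\in\mathbb R$. Suppose that $\mathcal L\Psi\ge0$ on $\{\phi_0>0\}$ and $\Psi\le\delta$ on $\{\phi_0=0\}$. If $\Psi(0,\bar X)>\delta$, then $V(\bar X)\ge T$.*

*Proof.* (i) Given the pursuer's path, let the evader solve
$$
\dot E=-\nabla_p\alpha\big(E,\nabla_E\Psi(t,E,P(t))\big).
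$$
The right-hand side is Lipschitz in $E$ and belongs to $A(E)$. A Borel choice of a control producing this velocity defines a non-anticipating strategy. Along the resulting trajectory, $\frac d{dt}\Psi\le\mathcal L\Psi$. If $\phi_0$ stayed positive on $[0,T]$, we would get $0<\Psi(T,X(T))\le0$.

(ii) Fix a strategy of the evader, a number $\eta>0$ and a partition $(t_i)$ of $[0,T]$. We construct a control of the pursuer inductively. Since the strategy is non-anticipating, the control on $[0,t_i)$ determines $X(t_i)$. On $[t_i,t_{i+1})$, use a constant $b$ that maximises $g(P(t_i),b)\cdot\nabla_P\Psi(t_i,X(t_i))$.

We always have $\dot E\cdot\nabla_E\Psi\ge-\alpha(E,\nabla_E\Psi)$. By uniform continuity, a sufficiently fine partition therefore gives
$$
\frac d{dt}\Psi(t,X(t))\ge\mathcal L\Psi(t,X(t))-\eta\qquad\text{for a.e. }t\in[0,T]. \tag{3.4}
$$
This holds whether or not the trajectory has met the target. If $\phi_0$ first vanished at a time $t\le T$, then $\delta\ge\Psi(t,X(t))\ge\Psi(0,\bar X)-\eta T$. This is false for small $\eta$. ∎

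The second lemma lets the pursuer keep two functions positive at once.

**Lemma 3.** *Let $W$ be smooth, with $\mathcal LW=0$ and $W(0,\bar X)>0$. Suppose that, for every constant $\lambda\in[0,1]$,*
$$
\mathcal L\big(\lambda W+(1-\lambda)\phi_0\big)\ge0\quad\text{on }\{W>\phi_0>0\}.
$$
*Then $V(\bar X)\ge T$.*

*Proof.* Take $0<\delta<\min\{W(0,\bar X),\phi_0(\bar X)\}$. Choose a smooth function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\chi'\le1$ and $\chi(r)\ge r-\delta$. Then $\Psi=W-\chi(W-\phi_0)$ satisfies $\min\{W,\phi_0\}\le\Psi\le\phi_0+\delta$. At each point, its first derivatives are those of $\lambda W+(1-\lambda)\phi_0$ with $\lambda=1-\chi'(W-\phi_0)$. Moreover, $\lambda=1$ unless $W>\phi_0$. Lemma 2(ii) applies. ∎

## 4 Boundary estimates away from the critical radius

Let $X_0$ be an interface point. A smooth non-characteristic Cauchy problem for a first-order equation has a smooth local solution [6, Section 3.2]. Hence there is a smooth function $u$, defined near $(0,X_0)$, such that
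$$
u_t=K(X,\nabla u),\qquad u(0,\cdot)=\phi_0 .
$$
For each small $T$, the function $W(t,X)=u(T-t,X)$ satisfies $\mathcal LW=0$. Differentiating the equation in $t$ and using (3.3), we find
$$
u_t(0,\cdot)=\phi_1,\qquad u_{tt}(0,\cdot)=\phi_2,\qquad u_{ttt}(0,X_0)=\phi_3(X_0)+\Delta. \tag{4.1}
$$

**Proposition 1.** *Suppose that $R\ne R^*$. If $t_0$ is small and $\bar X\in\mathcal G$ is near $X_0$, then*
$$
\min\{V(\bar X),t_0\}=\min\big(\{t\in[0,t_0]:u(t,\bar X)=0\}\cup\{t_0\}\big).
$$

*Proof.* If $u(T,\bar X)=0$ with $0<T\le t_0$, then Lemma 2(i), with $\Psi=u(T-t,\cdot)$ and $\omega=0$, gives $V(\bar X)\le T$. It remains to prove that $V(\bar X)\ge T$ whenever $u(\cdot,\bar X)>0$ on $[0,T]$.

*Step 1: The case $R>R^*$.* By Lemma 1, we may assume $u_{tt}\le-\Gamma/2$. We apply Lemma 3 to $W=u(s,X)$, where $s=T-t$. If $W>\phi_0$, then $0<s\phi_1-\Gamma s^2/4$, so $\phi_1>\Gamma s/4$.

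The function $\lambda\mapsto\mathcal L(\lambda W+(1-\lambda)\phi_0)$ equals $\phi_1$ at $\lambda=0$ and vanishes at $\lambda=1$. Its second derivative is bounded in modulus by a constant times $|\nabla W-\nabla\phi_0|^2=O(s^2)$. It is therefore at least $(1-\lambda)(\phi_1-Cs^2)$. This is non-negative on $\{W>\phi_0\}$ if $t_0$ is small.

*Step 2: The case $R<R^*$.* Now $u_{tt}\ge\Gamma/2$. By the implicit function theorem, $u(\cdot,X)$ has a unique minimiser $s^*(X)$ near $0$, which is smooth in $X$ and may be negative. Set $\psi(X)=u(s^*(X),X)$. Then $\nabla\psi=\nabla u(s^*,\cdot)$, and so
$$
K(X,\nabla\psi)=u_t(s^*,X)=0. \tag{4.2}
$$
By Taylor's formula,
$$
u(s,X)=\psi(X)+(s-s^*)^2J(s,X), \tag{4.3}
$$
where $J$ is smooth and $J(0,X_0)=\Gamma/2$. Consider
$$
\Psi(t,X)=\min_{0\le s\le T-t}u(s,X)=\psi+(-s^*)_+^2\,J(0,X)+(s^*-T+t)_+^2\,J(T-t,X).
$$
This function is $C^1$, with $\Psi\le\phi_0$ and $\Psi(0,\bar X)>0$. There are three regions.

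- Where $s^*<0$, we have $\Psi=\phi_0$ and $\mathcal L\Psi=\phi_1>0$.
- Where $s^*>T-t$, we have $\Psi=u(T-t,\cdot)$ and $\mathcal L\Psi=0$.
- Elsewhere, $\Psi$ has the same first derivatives as $\psi$, and $\mathcal L\Psi=0$ by (4.2).

Lemma 2(ii) with $\delta=0$ finishes the proof. ∎

*Proof of Theorem 1.* Regularity is part of Lemma 1.

(i) Since $u(t,X_0)<0$ for all small $t>0$, Proposition 1 gives $V(X)\to0$ and $u(V(X),X)=0$. By Taylor's formula, $V(X)$ is the positive root $r(\Gamma')$ of $\phi_0+\phi_1t-\Gamma't^2/2$, for some $\Gamma'=\Gamma+o(1)$. The function $r(\Gamma')$ is non-increasing, while $\Gamma'r(\Gamma')=\phi_1+\sqrt{\phi_1^2+2\Gamma'\phi_0}$ is non-decreasing. Hence $r(\Gamma')/r(\Gamma)$ lies between $1$ and $\Gamma/\Gamma'$, which proves (2.2).

(ii) From $u_t(s^*,X)=0$ we get $s^*=-(1+o(1))\phi_1/\Gamma$. Setting $s=0$ in (4.3) gives the stated form of $\psi$. If $\phi_1<0$ and $\psi\le0$, then $u(\cdot,X)$ has a zero in $(0,s^*]$. Otherwise it is positive on $[0,t_0]$. Both bounds on $V$ now follow from Proposition 1.

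By regularity, $\psi$ and $\phi_1$ are part of a coordinate system at $X_0$. So $\mathcal S$ is a smooth hypersurface whose edge is $\{\phi_0=\phi_1=0\}$, and $\nabla\psi=\nabla\phi_0$ on that edge. Semi-permeability is (4.2). The two bounds show that $V$ jumps across $\mathcal S$, and that $V^\partial\ge t_0$ at nearby boundary points with $\phi_1>0$. ∎

## 5 Rigidity of the dynamics

The main step is a Liouville-type statement. Note that it assumes only an inequality.

**Proposition 2.** *Let $\alpha,\beta$ be positive and smooth for $p\neq0$, positively $1$-homogeneous in $p$, and satisfy (2.3). Suppose that there is $\sigma\in\{-1,1\}$ such that $\sigma R^*\le0$ for all $E\ne P$ and both unit normals $\mathbf n$. Then $\alpha$ and $\beta$ do not depend on $x$, and $\beta/\alpha$ is constant.*

*Proof.* Write $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf t=(-\sin\theta,\cos\theta)$, and regard $\alpha,\beta$ as functions of $(x,\theta)$. In this proof, $\nabla$ means $\nabla_x$. Set
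$$
q_\alpha=\partial_\theta\log\alpha,\qquad M_\alpha=(\mathbf n+q_\alpha\mathbf t)\cdot\nabla\alpha,
$$
and likewise for $\beta$. Since $\nabla_p\alpha=\alpha(\mathbf n+q_\alpha\mathbf t)$, the hypothesis reads
$$
\sigma\Big[M_\alpha(E)+M_\beta(P)-2\big(\alpha(E)+\beta(P)\big)\frac{q_\alpha(E)-q_\beta(P)}{\ell}\Big]\le0 \tag{5.1}
$$
for all $\theta$, whenever $E-P=\ell\,\mathbf t$ with $\ell\in\mathbb R\setminus\{0\}$.

*Step 1: Nearby players.* Letting $\ell\to0$ from both sides in (5.1) shows that $q_\alpha=q_\beta=:q$. With $k=\alpha+\beta$, it follows that
$$
\alpha=\zeta(x)k,\qquad \beta=(1-\zeta(x))k,\qquad q=\partial_\theta\log k,
$$
where $0<\zeta<1$. Put $\mathbf v=\mathbf n+q\mathbf t$ and $M=\mathbf v\cdot\nabla k$. We add (5.1) to the inequality obtained by exchanging $E$ and $P$, and get
$$
\sigma\Big[M(E)+M(P)-2\big(k(E)+k(P)\big)\frac{q(E)-q(P)}{\ell}\Big]\le0. \tag{5.2}
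$$
Letting $\ell\to0$ gives
$$
\sigma(2Q-M)\ge0,\qquad\text{where } Q=k\,\mathbf t\cdot\nabla q. \tag{5.3}
$$

*Step 2: Distant players.* We claim that $\sigma M\le0$. Suppose instead that $\sigma M(x_0,\theta_0)=4\delta>0$. By (2.3), there is $\vartheta>0$ such that $|M(x,\theta)-M(x,\theta_0)|\le\delta$ for all $x$ and all $|\theta-\theta_0|\le\vartheta$.

For these $\theta$, apply (5.2) with $P=x_0$ and $E=x_0+\ell\,\mathbf t(\theta)$. The last term in the bracket is $O(1/\ell)$, uniformly in $\theta$. So for $\ell$ larger than some $\ell_0$ we have $\sigma M(E,\theta)\le-2\delta$, and hence $\sigma M(E,\theta_0)\le-\delta$.

These points $E$ fill a truncated sector, which contains arbitrarily large discs. The bounded field $\mathbf v(\cdot,\theta_0)$ therefore has integral curves that stay in the sector for arbitrarily long times. Along them, $\sigma k(\cdot,\theta_0)$ decreases at rate at least $\delta$. This contradicts the boundedness of $k$.

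*Step 3: Integration over directions.* Since $\partial_\theta\mathbf t=-\mathbf n$ and $\partial_\theta k=qk$,
$$
\partial_\theta\Big(\frac{\mathbf t\cdot\nabla k}{k^2}\Big)=\frac{-\mathbf n\cdot\nabla k-q\,\mathbf t\cdot\nabla k+k\,\mathbf t\cdot\nabla q}{k^2}=\frac{(2Q-M)-M}{2k^2}. \tag{5.4}
$$
For fixed $x$, the left-hand side has zero integral over the circle. By (5.3) and Step 2, both $\sigma(2Q-M)$ and $-\sigma M$ are non-negative. Both must vanish, so $M\equiv Q\equiv0$.

*Step 4: The function $k$ does not depend on $x$.* By (5.4), the function $c=\mathbf t\cdot\nabla(1/k)$ is independent of $\theta$. For fixed $\theta$, the fields $\mathbf t$ and $\mathbf v$ commute, because $Q=0$. Also $\mathbf v\cdot\nabla(1/k)=0$, because $M=0$. Thus $\mathbf v\cdot\nabla c=0$ for all $x$ and $\theta$.

At a given $x$, choose $\theta$ with $\nabla c=|\nabla c|\,\mathbf n$. As $\mathbf v\cdot\mathbf n=1$, we get $\nabla c=0$. So $1/k$ is affine with slope $c$ on every line parallel to $\mathbf t$. It is positive, so $c=0$. The vectors $\mathbf t$ and $\mathbf v$ span the plane, and therefore $\nabla k=0$.

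*Step 5: The ratio $\zeta$ is constant.* Now $q$ and $\mathbf v$ depend only on $\theta$, and (5.1) becomes
$$
\sigma\,\mathbf v\cdot\big(\nabla\zeta(E)-\nabla\zeta(P)\big)\le0 .
$$
Exchanging $E$ and $P$ gives equality. Hence $(\mathbf t\cdot\nabla)(\mathbf v\cdot\nabla)\zeta=0$ for every $\theta$. The Fourier transform of the bounded function $\zeta$ then satisfies $(\xi\cdot\mathbf t)(\xi\cdot\mathbf v)\hat\zeta=0$ in the sense of distributions.

Given $\xi\ne0$, both factors are non-zero when $\mathbf n$ is close to $\xi/|\xi|$ but different from it. So $\hat\zeta$ is supported at the origin. Thus $\zeta$ is a bounded polynomial, that is, a constant. ∎

**Remark 2.** Condition (2.3) cannot be dropped from Proposition 2. Take $\alpha=\beta=\sqrt{(1+|x|^2)(|p|^2+(x\cdot p)^2)}$, which describes unit speed on a hemisphere in gnomonic coordinates. With $y=x\cdot\mathbf n$, one finds $q=(x\cdot\mathbf t)\,y/(1+y^2)$ and $M_\alpha=2\alpha y/(1+y^2)$. The bracket in (5.1) vanishes, so $R^*\equiv0$.

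*Proof of Theorem 2.*

*Step 1: Each of (i) and (ii) implies (iii).* Take any $E\ne P$ and a unit vector $\mathbf n\perp E-P$, and let $\mathbf x^*=(\beta E+\alpha P)/(\alpha+\beta)$. Consider a disc or a square that lies on the side of the line $EP$ opposite to $\mathbf n$ and touches the line only at $\mathbf x^*$. By (3.2), $(E,P)$ is an interface point for this obstacle.

If $R^*>0$, a disc of radius less than $R^*$ violates (i), by Theorem 1(ii). If $R^*<0$, a square violates (ii), by Theorem 1(i). In both cases the interface point is regular. So (i) forces $R^*\le0$ everywhere, and (ii) forces $R^*\ge0$ everywhere. In either case, Proposition 2 gives $\beta=\gamma\alpha$ with no dependence on $x$. This is (iii).

*Step 2: (iii) implies (i).* Here $R^*\equiv0$, and Theorem 1(i) applies to every disc.

*Step 3: (iii) implies (ii).* We adapt the familiar strategy of mirroring the evader's motion. Place the vertex $\mathbf x^*$ at the origin. Since $\nabla_p\alpha(p)\cdot p=\alpha(p)>0$, there is $\theta_1\in(0,\pi/4)$ such that $\nabla_p\alpha(p)\cdot p'>0$ for all $p,p'$ in the cone $\mathcal C$ of non-zero vectors within angle $\theta_1$ of $\mathbf n(X_0)$. Shrink $U$ so that $\mathbf n(X)$ lies in the interior of $\mathcal C$. Set
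$$
\mathbf n_1=\mathbf n(X_0)\cos\theta_1+\mathbf e(X_0)\sin\theta_1,\qquad W(X)=\frac{(\gamma E+P)\cdot\mathbf n_1}{1+\gamma}.
$$
Then $\mathcal LW=0$. We can write $\mathbf n_1=\mathbf n\cos\vartheta+\mathbf e\sin\vartheta$ with $\vartheta=\vartheta(X)\in(0,\pi/2)$, which gives
$$
W=\phi_0\cos\vartheta+\frac{\gamma d_E-d_P}{1+\gamma}\sin\vartheta. \tag{5.5}
$$
Thus $\gamma d_E>d_P$ on $\{W>\phi_0>0\}$.

By (3.2), the gradient $(\rho_E,\rho_P)$ of $\lambda W+(1-\lambda)\phi_0$ has both components in $\mathcal C$, and
$$
\gamma\rho_P-\rho_E=(1-\lambda)\frac{\gamma d_E-d_P}{L}\,\mathbf n .
$$
By the choice of $\mathcal C$, it follows that $K=\alpha(\gamma\rho_P)-\alpha(\rho_E)\ge0$ on $\{W>\phi_0>0\}$. Lemma 3 gives $V\ge t_0$ at all points of $\mathcal G$ near $X_0$ where $W>0$. By (3.2) and (5.5), these include all points with $\phi_1\ge0$. Since $X_0$ is regular, the profile jumps. ∎

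## 6 Boundary estimates at the critical radius

Suppose now that $R=R^*$, so that $\phi_0$, $\phi_1$ and $\phi_2$ all vanish at $X_0$. The function $u$ need not be convex or concave in time, and we build test functions directly from the $\phi_j$. Write $\bar\phi_3=\phi_3(X_0)$. By (3.3) and Taylor's formula, for small $y_1,y_2\in\mathbb R$,
$$
K\big(X,\nabla\phi_0+y_1\nabla\phi_1+y_2\nabla\phi_2\big)=\phi_1(X)+y_1\phi_2(X)+y_2\bar\phi_3+\frac\Delta2y_1^2+\mathcal E, \tag{6.1}
$$
where
$$
|\mathcal E|\le C\big(|X-X_0|+|y_1|+|y_2|\big)\big(y_1^2+|y_2|\big).
$$

*Proof of Theorem 3(i).* The evader works against a weighted time average of the clearance, rather than against its value at a single time.

*Step 1: Choice of the weight.* For a smooth non-increasing function $\mu_0:[0,1]\to(0,\infty)$, set
$$
\mu_1(s)=\int_s^1\mu_0,\qquad \mu_2(s)=\int_s^1\mu_1,\qquad I=\int_0^1\Big(\bar\phi_3\,\mu_2+\Delta\,\frac{\mu_1^2}{2\mu_0}\Big)ds .
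$$
We claim that $I<0$ for some $\mu_0$. If $\bar\phi_3+\Delta<0$, take $\mu_0=1$, which gives $I=(\bar\phi_3+\Delta)/6$. If $\bar\phi_3+\Delta/4<0$, take $\mu_0=2(s+\delta)^{-3}$. Uniformly on $[0,1]$ as $\delta\to0$,
$$
\mu_1=\frac1{(s+\delta)^2}+O(1),\qquad \mu_2=\frac1{s+\delta}+O(1),\qquad \frac{\mu_1^2}{2\mu_0}=\frac1{4(s+\delta)}+O(1).
$$
So $I=(\bar\phi_3+\Delta/4)\log(1/\delta)+O(1)$, which is negative for small $\delta$. We fix such a $\mu_0$. The constants below may depend on it.

*Step 2: The test function.* Let $T$ be small and $|\bar X-X_0|\le T$. Up to time $T$, trajectories from $\bar X$ stay in a ball $U$ of radius $O(T)$. Define
$$
\Psi(t,X)=\mu_0\,\phi_0+T\mu_1\,\phi_1+T^2\mu_2\,\phi_2,
$$
with the $\mu_j$ evaluated at $t/T$. Then $\nabla_E\Psi\ne0$ and $\Psi(T,\cdot)=\mu_0(1)\phi_0$. Also
$$
\partial_t\Psi=T^{-1}\mu_0'\,\phi_0-\mu_0\,\phi_1-T\mu_1\,\phi_2 .
$$
We use the homogeneity of $K$ and (6.1) with $y_1=T\mu_1/\mu_0$ and $y_2=T^2\mu_2/\mu_0$. The terms in $\phi_1$ and $\phi_2$ cancel. Since $\mu_0'\le0$, we obtain
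$$
\mathcal L\Psi\le\omega(t):=T^2\Big(\bar\phi_3\,\mu_2+\Delta\frac{\mu_1^2}{2\mu_0}\Big)+CT^3\qquad\text{on }\{\phi_0>0\}.
$$
Therefore
$$
\Psi(0,\bar X)+\int_0^T\omega\le C|\bar X-X_0|+IT^3+CT^4 .
$$
This is negative for $T=C_1|\bar X-X_0|^{1/3}$, provided that $C_1$ is large and $\bar X$ is close to $X_0$. Lemma 2(i) gives $V(\bar X)\le T$. ∎

**Remark 3.** No weight improves on the constant $1/4$. Indeed, $\int\mu_2=\int s\mu_1=\frac12\int s^2\mu_0$, and the Cauchy–Schwarz inequality gives $\int\mu_2\le4\int\mu_1^2/(2\mu_0)$. This is the usual proof of Hardy's inequality, and Step 1 uses the usual truncated powers as near-extremals. Part (ii) of the theorem shows that no other strategy of the evader improves on it either.

*Proof of Theorem 3(ii).* The pursuer keeps a whole family of forecasts of the clearance positive at once.

*Step 1: The family.* Since $\Lambda>0$, we have $\max\{0,-\bar\phi_3/2\}<(\bar\phi_3+\Delta)/6$. Choose $c$ strictly between these two numbers, and then $\varepsilon>0$ such that
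$$
\bar\phi_3+2c-2\varepsilon>0,\qquad \bar\phi_3+\Delta-6c-2\varepsilon>0. \tag{6.2}
$$
For $s\in[0,s_0]$, let
$$
\Psi_s(t,X)=\phi_0+s\,\phi_1+\frac{s^2}2\phi_2+\frac{\varepsilon s^3}6+c\,s\,t\,(s-t).
$$
We smooth the minimum of this family in the standard way. For $N>0$, set
$$
\Psi=-\frac1N\log\int_0^{s_0}e^{-N\Psi_s}\,ds .
$$
Since $\Psi_s$ is uniformly Lipschitz in $s$, the function $\Psi$ converges uniformly to $\min_s\Psi_s$ as $N\to\infty$.

Let $\langle\cdot\rangle$ be the average with respect to the probability density on $[0,s_0]$ proportional to $e^{-N\Psi_s}$. Put $m_1=\langle s\rangle$ and $m_2=\langle s^2\rangle$, so that $m_1^2\le m_2\le s_0^2$. Then
$$
\nabla\Psi=\nabla\phi_0+m_1\nabla\phi_1+\frac{m_2}2\nabla\phi_2,\qquad \partial_t\Psi=c\,m_2-2c\,t\,m_1 .
$$
Fix $s_0$ and $U$ so small that the error in (6.1), for $y_1=m_1$ and $y_2=m_2/2$, is at most $\varepsilon m_2/2$ in modulus. At $(0,X_0)$ we have $\Psi_{s_0}-\Psi_0=\varepsilon s_0^3/6$. So we can shrink $U$ and $t_0$ until $\Psi_{s_0}\ge\Psi_0$ on $[0,t_0]\times U$. None of these choices depends on $N$.

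*Step 2: The inequality $\mathcal L\Psi\ge0$.* By the fundamental theorem of calculus,
$$
\langle\partial_s\Psi_s\rangle=\frac{e^{-N\Psi_0}-e^{-N\Psi_{s_0}}}{N\int_0^{s_0}e^{-N\Psi_s}\,ds}\ge0 .
$$
Written out, this says that
$$
\phi_1+m_1\phi_2\ge c\,t^2-2c\,t\,m_1-\frac\varepsilon2m_2 .
$$
We insert this into (6.1), and then use $t^2-4tm_1\ge-4m_1^2$, the inequality $m_2\ge m_1^2$, and (6.2):
$$
\begin{aligned}
\mathcal L\Psi&\ge c\,(t^2-4tm_1)+\frac{m_2}2\big(\bar\phi_3+2c-2\varepsilon\big)+\frac\Delta2m_1^2\\
&\ge\frac{m_1^2}2\big(\bar\phi_3+\Delta-6c-2\varepsilon\big)\ \ge\ 0 .
\end{aligned}
$$

*Step 3: Conclusion.* Suppose that $\phi_0(\bar X)>0$ and $\phi_1(\bar X)\ge\frac3{8\varepsilon}\phi_2(\bar X)^2$. Since $\phi_2(X_0)=0$, the second condition follows from $\phi_1(\bar X)\ge C|\bar X-X_0|^2$ with $C$ large. It implies that $\phi_1+s\phi_2/2+\varepsilon s^2/6\ge0$ at $\bar X$ for every $s$. Hence $\min_s\Psi_s(0,\bar X)=\phi_0(\bar X)$.

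On the other hand, $\min_s\Psi_s\le\Psi_0=\phi_0$ everywhere. For large $N$, Lemma 2(ii) thus applies with $\delta=\phi_0(\bar X)/2$, and gives $V(\bar X)\ge t_0$.

If $X_0$ is regular, there is a curve in $\partial\mathcal T$ starting at $X_0$ along which $\phi_1$ grows linearly. Its points $Y\ne X_0$ close to $X_0$ satisfy $\phi_1(Y)>C|Y-X_0|^2$, and so $V^\partial(Y)\ge t_0$. ∎

## 7 Summary and conclusion

For the dynamics in Assumption 1, the behaviour of the value at the edge of the usable part is governed by a comparison of two lengths. One is the radius of curvature of the obstacle, and the other is the critical radius (2.1). The dichotomy of [5] corresponds to $R^*\equiv0$. Under the uniform bounds (2.3), $R^*$ takes both signs unless the velocity sets are constant and negatively homothetic, and both halves of the dichotomy then fail. At the critical radius, a comparison of reachable sets can even predict a jump that does not exist.

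We have not classified the points with $R=R^*$ and $\Lambda=0$, apart from the corners in Theorem 2. Our proofs also use the smoothness of the support functions, so they do not cover polygonal velocity sets. We do not know whether Theorem 2 holds for dynamics that are merely Lipschitz.

## Appendix A. Computations for a uniform current

*Proof of Corollary 1.* For (1.2) we have $\alpha=\gamma_e|p|-\mathbf w\cdot p$ and $\beta=\gamma_p|p|+\mathbf w\cdot p$. On unit vectors, $\alpha+\beta=\bar\gamma:=\gamma_e+\gamma_p$. Formula (2.1) gives $R^*=2\tau\,\mathbf w\cdot\mathbf e$ with $\tau=L/\bar\gamma$, as stated.

Take a supporting line that touches $\overline\Omega$ only at $\mathbf x^*$, with outer normal $\mathbf n$. For either unit vector $\mathbf e\perp\mathbf n$ and any $\tau>0$, the position
$$
X_0=\big(\mathbf x^*+\tau\alpha(\mathbf n)\,\mathbf e,\ \ \mathbf x^*-\tau\beta(\mathbf n)\,\mathbf e\big) \tag{A.1}
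$$
is an interface point. For (i), choose $\mathbf w\cdot\mathbf e>0$ and $\tau$ large. For (ii), choose $\mathbf w\cdot\mathbf e<0$, which is possible at every vertex. Theorem 1 gives both claims. We prove (iii) in three steps.

*Step 1: The third-order invariants.* Let $\mathbf n_\theta=\mathbf n\cos\theta+\mathbf e\sin\theta$. Let $R(\theta)=(1+\partial_\theta^2)h(\mathbf n_\theta)$ be the corresponding radius of curvature, and write $R'=R'(0)$.

Along the flow of $F$ from $X_0$, the distance $L$ is constant and the normal at time $t$ is $\mathbf n_{t/\tau}$. The point $Z=(\gamma_pE+\gamma_eP)/\bar\gamma$ lies on the line of sight and has velocity $\mathbf w$. As a function of $\theta=t/\tau$, the clearance is therefore $y(\theta)=(Z_0+\tau\theta\,\mathbf w)\cdot\mathbf n_\theta-h(\mathbf n_\theta)$. It satisfies
$$
y''+y=2\tau\,\mathbf w\cdot\partial_\theta\mathbf n_\theta-R(\theta).
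$$
Differentiating at $\theta=0$, where $y'=0$, gives $\tau^3\bar\phi_3=-2\tau\,\mathbf w\cdot\mathbf n-R'$.

By (3.2), at $X_0$ we have
$$
\nabla\phi_0=\frac{(\beta\mathbf n,\alpha\mathbf n)}{\bar\gamma},\qquad \mathbf e\cdot\nabla_E\phi_1=\frac\beta L,\qquad \mathbf e\cdot\nabla_P\phi_1=\frac\alpha L.
$$
The Hessian of $|p|$ at $r\mathbf n$ is $\mathbf e\otimes\mathbf e/r$. Hence $\Delta=\bar\gamma(\gamma_p\alpha-\gamma_e\beta)/L^2=-\mathbf w\cdot\mathbf n/\tau^2$, and
$$
\tau^3(\bar\phi_3+\Delta)=-3\tau\,\mathbf w\cdot\mathbf n-R',\qquad \tau^3\Big(\bar\phi_3+\frac\Delta4\Big)=-\frac94\tau\,\mathbf w\cdot\mathbf n-R'. \tag{A.2}
$$

*Step 2: Choice of the current.* Since $\Omega$ is not a disc, we can choose $\mathbf x^*$ and the sign of $\mathbf e$ so that $R'>0$. For large $\tau$, set
$$
\mathbf w=\frac1\tau\Big(\frac R2\,\mathbf e-\frac{2R'}5\,\mathbf n\Big),
$$
and define $X_0$ by (A.1). The current tends to zero as $\tau\to\infty$, and $R^*=R$. The two quantities in (A.2) equal $R'/5$ and $-R'/10$. So $\Lambda<0$, and $V$ is continuous at $X_0$ by Theorem 3(i).

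*Step 3: The open-loop time.* Since $\bar\phi_3+\Delta>0$, (4.1) gives $u(t,X_0)\ge0$ on some interval $[0,t_0]$. Let $X_\delta=X_0+\delta\nabla\phi_0(X_0)$. Near $(0,X_0)$ we have $\nabla u\cdot\nabla\phi_0(X_0)>0$. After decreasing $t_0$, it follows that $u(\cdot,X_\delta)>0$ on $[0,t_0]$ for all small $\delta>0$.

Start the game at $X_\delta$, and let $E'$ be reachable at a time $T\le t_0$. Regard a control leading to $E'$ as a constant strategy, and apply (3.4) with $\Psi=u(T-t,\cdot)$. This produces $P'\in\mathcal R_P(T)$ with
$$
\phi_0(E',P')\ge u(T,X_\delta)-\eta T,
$$
which is positive for small $\eta$. Thus $V_{\rm ol}(X_\delta)\ge t_0$ for all small $\delta>0$. ∎
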